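\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\boldsymbol{\epsilon}}

\begin{document}

\title{A Short Proof of Global Convergence for Distributed Newton Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed Newton method of Marelli, Xu, Fu and Huang, the nodes of
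a network minimize the average of their local functions by tracking its
gradient and Hessian. The global convergence theorem for this method
concerns step sizes generated by a greedy two-dimensional recursion, and it
asks for strong convexity of the average only. This work gives a simpler,
self-contained proof of that theorem. We first show, by summing one mean
value identity, that the method converges for every non-summable sequence of
step sizes bounded by a number below an explicit threshold. We then show
that the greedy recursion generates such a sequence. The accuracy of the
Hessian estimates is never analyzed, and the recursion is never compared
with the trajectory of the method. As a result, two hypotheses can be
dropped: Lipschitz continuity of the Hessians, and knowledge of a bound on
the initial error.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimation and control tasks over a network amount to minimizing an
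average of functions, each held by a different node. If the nodes can talk
only to their neighbors, none of them can compute a Newton step for this
average. They can, however, estimate its gradient and Hessian by consensus
\cite{Varagnolo,Zhu}. Marelli, Xu, Fu and Huang \cite{MXFH} designed a
method of this kind that also runs consensus on the optimization variables.
Besides analyzing it near a solution, they gave a step size rule under which
it converges from any starting point \cite[Theorem~3]{MXFH}. That global
theorem is our subject. To place our proof, we sort the convergence analyses
of such methods in two ways.

A first distinction concerns the measure of progress. In \cite{MXFH} it is
the gradient norm. To show that this norm decreases, one must show that the
nodes take approximately a Newton step. This calls for Lipschitz Hessians, a
bound on the Hessian tracking error, and a perturbation theorem for the
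matrix function that makes the estimates positive definite. The alternative
is to use the objective value, as Di~Lorenzo and Scutari \cite{NEXT} and
Scutari and Sun \cite{SONATA} do for methods with strongly convex local
models. Positive curvature of the models then suffices, accurate or not.

A second distinction concerns the disagreement between nodes. It can be
bounded one iteration at a time, by a matrix inequality or a potential
function \cite{MXFH,SONATA,Wu,Das}. It can also be bounded over the whole
trajectory at once, by treating consensus as a stable linear filter. This is
the approach of Xu, Zhu, Soh and Xie \cite{Xu}, and of the small gain
analysis of Nedi\'c, Olshevsky and Shi \cite{Nedic}.

We take the second option in both cases, and these two ideas belong to the
works just cited. The closest result we know is that of Wu and Wang
\cite[Theorem~2.4]{Wu}, which allows general local scaling matrices and
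nonconvex local functions. It assumes symmetric weights and a constant step
size, whose admissible range depends on both an upper and a lower bound on
the scaling matrices. Other recent analyses of Newton-type methods assume
strongly convex local functions \cite{Das}, or bounded iterates and several
consensus rounds per iteration \cite{Hu}. None of these results covers the
rule of \cite{MXFH}, whose step sizes vary and may vanish, and we know of no
argument for that rule other than the original one. This paper adds two
things. (1) We measure the gradient error at a mean value point. The descent
inequality then becomes an identity and the error has three orthogonal
sources, which gives a threshold large enough to accommodate the rule. (2)
We show, from the definition of the rule alone, that its step sizes respect
this threshold and have an infinite sum.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:method}
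recalls the method. Section~\ref{sec:global} states and proves the theorem,
and Section~\ref{sec:conclusion} concludes. An appendix, which the proof
does not use, treats other choices of the constants in the rule.

\section{Problem statement}\label{sec:problem}

\begin{notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\bI$ for
an identity matrix and $\one\in\mathbb{R}^{I}$ for the vector of ones.
Inequalities between vectors are entrywise, and $\succeq$ is the positive
semidefinite order. For a sequence $(\by_k)$, we put
$|\by|_n=(\sum_{k=1}^{n}\|\by_k\|^2)^{1/2}$. The symbol $O(1)$ stands for a
quantity bounded independently of $n$.
\end{notation}

There are $I$ nodes, and node $i$ holds a twice continuously differentiable
function $f^i:\mathbb{R}^N\to\mathbb{R}$. The link weights form a primitive,
doubly stochastic matrix $W$, which need not be symmetric. We denote by
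$\lambda_2$ an eigenvalue of $W$ of largest modulus among those different
from $1$, so that $|\lambda_2|<1$. The nodes seek to minimize
\[
f(x)=\frac{1}{I}\sum_{i=1}^{I}f^i(x).
\]
As in \cite[Section~V]{MXFH}, $f$ is assumed to have a local minimizer
$x_\star$.

\section{The distributed Newton method}\label{sec:method}

This section recalls the method and separates its average from its
disagreement.

\begin{notation}
Let $A=\frac1I\one\one^\top$, $\bA=A\otimes\bI_N$, $\bW=W\otimes\bI_N$ and
$\tilde\bW=\bW-\bA$. A stacked variable $\by$ has the orthogonal components
$\bar\by=\bA\by$ and $\tilde\by=\by-\bar\by$. For
$\bx=\mathrm{col}(x^1,\dots,x^I)$, let $\bar x=\frac1I\sum_i x^i$, and let
$\mathfrak g(\bx)$ and $\mathfrak h(\bx)$ be the stacks of the gradients
$\nabla f^i(x^i)$ and of the Hessians $\nabla^2f^i(x^i)$.
\end{notation}

Fix $\beta>0$. For a symmetric matrix $H$, let $B(H)$ be obtained by raising
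to $\beta^{-1}$ every eigenvalue of $H$ below that value. Node $i$ stores a
variable $x_k^i$, a gradient estimate $g_k^i$ and a Hessian estimate
$H_k^i$. Stack these into $\bx_k$, $\bg_k$ and $\bh_k$, and put
$\bB_k=\mathrm{diag}(B(H_k^1),\dots,B(H_k^I))$. With a common step size
$\alpha_k$, the method of \cite{MXFH} is
\begin{align}
\bx_{k+1}&=\bW\bx_k-\bu_k,\qquad \bu_k=\alpha_k\bB_k^{-1}\bg_k,\label{eq:x}\\
\bg_{k+1}&=\bW[\bg_k+\mathfrak g(\bx_{k+1})-\mathfrak g(\bx_k)],\label{eq:g}\\
\bh_{k+1}&=\bW[\bh_k+\mathfrak h(\bx_{k+1})-\mathfrak h(\bx_k)],\label{eq:h}
\end{align}
with $\bx_1$ arbitrary, $\bg_1=\mathfrak g(\bx_1)$ and
$\bh_1=\mathfrak h(\bx_1)$.

Since $\bA\bW=\bW\bA=\bA$, multiplying \eqref{eq:g} and \eqref{eq:h} by
$\bA$ and telescoping gives the usual invariants of dynamic consensus
\cite{Zhu},
\begin{equation}\label{eq:mean}
\bar\bg_k=\bA\mathfrak g(\bx_k),\qquad \bar\bh_k=\bA\mathfrak h(\bx_k).
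\end{equation}
Multiplying by $\bI-\bA$ instead gives
\begin{equation}\label{eq:tilde}
\tilde\bx_{k+1}=\tilde\bW\tilde\bx_k-\tilde\bu_k,\qquad
\tilde\bg_{k+1}=\tilde\bW\tilde\bg_k
 +\tilde\bW[\mathfrak g(\bx_{k+1})-\mathfrak g(\bx_k)],
\end{equation}
and $\tilde\bh_k$ obeys the second recursion with $\mathfrak h$ in place of
$\mathfrak g$.

\section{Step size selection and global convergence}\label{sec:global}

We first state the hypotheses, the rule and the theorem, and then turn to
the proof.

\begin{assumption}\label{as:global}
There is $\gamma>0$ such that $\|[\nabla^2f(x)]^{-1}\|\le\beta$ and
$\|\nabla^2f^i(x)\|\le\gamma$ for all $x$ and $i$.
\end{assumption}

\begin{rem}
This is \cite[Assumption~2]{MXFH} without the Lipschitz condition on the
Hessians. The matrix $\nabla^2f$ is continuous, never singular, and positive
semidefinite at $x_\star$. Hence $\nabla^2f\succeq\beta^{-1}\bI$ everywhere,
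$x_\star$ is the unique minimizer, and $\beta\gamma\ge1$. Also,
$\mathfrak g$ is $\gamma$-Lipschitz. The functions $f^i$ may be nonconvex.
\end{rem}

The next notation defines the rule, with the constants printed in
\cite[Notation~6]{MXFH}.

\begin{notation}\label{not:rule}
Let $\eta=\|\bI-W\|$ and $\upsilon=\|W-A\|$. For an invertible matrix $T$,
let $\tau=\|T\|$, $\varsigma=\|T^{-1}\|$ and $\lambda=\|T(W-A)T^{-1}\|$. We
choose $T$ so that
\begin{equation}\label{eq:T}
\varsigma\le1,\qquad \lambda<1,\qquad \lambda\le\upsilon
\end{equation}
(see Remark~\ref{rem:reading}). Fix any
$\delta,\mathsf b,\mathsf c,\mathsf d\ge0$; the particular values taken in
\cite{MXFH} play no role. Put
\[
\mu=\varsigma\begin{bmatrix}\gamma\\1\\0\end{bmatrix},\qquad
\psi=\beta\tau\begin{bmatrix}1\\\gamma\upsilon\\\delta\upsilon\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\lambda&0&0\\
\gamma\tau\eta\upsilon&\lambda&0\\
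\delta\tau\eta\upsilon&0&\lambda\end{bmatrix},\qquad
\Psi=\varsigma^{-1}\psi\mu^\top .
\]
Let $P=\sum_{j\ge0}(\Phi^j)^\top\Phi^j$, which solves
$\Phi^\top P\Phi=P-\bI$. With $w_\alpha=(\Phi+\alpha\Psi)^\top P\psi$, let
\begin{gather*}
\mathsf a=\mu^\top P^{-1}\mu,\qquad \mathsf e=\|P^{-1}\|,\qquad
\mathsf h=\psi^\top P\psi,\\
\mathsf f(\alpha)=\|\Psi^\top P(2\Phi+\alpha\Psi)P^{-1}\|,\qquad
\mathsf g(\alpha)=2w_\alpha^\top P^{-1}w_\alpha .
\end{gather*}
For $\chi=(p,q)\ge0$ and $\alpha\in[0,1]$, define
$F(\chi,\alpha)=(F_1,F_2)\ge0$ by
\begin{align*}
F_1&=(1-\alpha)p+\alpha\mathsf aq+\alpha^2\mathsf bp^2
     +\alpha\mathsf cpq+\alpha\mathsf dq^2,\\
F_2^2&=(1-\mathsf e+\alpha\mathsf f(\alpha))q^2
     +\alpha\mathsf g(\alpha)pq+\alpha^2\mathsf hp^2 .
\end{align*}
\end{notation}

\begin{thm}\label{thm:global}
Let Assumption~\ref{as:global} hold and let $W\ne A$. Starting from any
$\chi_1$ with positive entries, generate $\alpha_k$ and $\chi_k=(p_k,q_k)$
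by
\begin{equation}\label{eq:rule}
\alpha_k\in\operatorname*{arg\,min}_{\alpha\in[0,1]:\;F(\chi_k,\alpha)\le\chi_k}
\|F(\chi_k,\alpha)\|,\qquad \chi_{k+1}=F(\chi_k,\alpha_k).
\end{equation}
Then, for every $\bx_1$, the iterates \eqref{eq:x}--\eqref{eq:h} satisfy
$\lim_{k\to\infty}x_k^i=x_\star$ for all $i$.
\end{thm}

The feasible set in \eqref{eq:rule} is compact and contains $0$, so a
minimizer exists. Any minimizer may be used.

\begin{rem}\label{rem:reading}
Theorem~\ref{thm:global} contains \cite[Theorem~3]{MXFH}, read with the
conventions of its own proof. Three points need comment.

(i) \emph{The constraint.} It is printed there as
$\chi_k\le F(\chi_k,\alpha)$. This is a misprint for the reverse inequality,
which that proof uses, together with $0\le\alpha\le1$. We also read a stray
$k$ in the formula for $\mathsf g$ as $\alpha$.

(ii) \emph{The matrix $T$.} There $T$ brings $W$ to Jordan form, its scale
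is unspecified, and $\lambda_2$ stands in place of $\lambda$. The proof of
\cite[Lemma~4]{MXFH} uses $\|y\|\le\|Ty\|$ and
$\|T(W-A)T^{-1}\|\le|\lambda_2|$. These imply \eqref{eq:T}, with
$\lambda=|\lambda_2|$, and for diagonalizable $W$ they only fix the scale of
$T$. In fact \eqref{eq:T} can be met for every $W$. If
$|\lambda_2|<\upsilon$, rescale the Jordan basis so that the superdiagonal
entries are small, and otherwise take $T=\bI$. We make no claim about the
printed constants when \eqref{eq:T} fails. The appendix covers every scale
of $T$, with corrected constants.

(iii) \emph{Degenerate cases.} There $p_1$ must bound
$\sqrt I\|\nabla f(\bar x_1)\|$, and $q_1$ must bound a measure of the
initial disagreement. We need neither bound. Under those bounds the case
$p_1=0$ is trivial: $\bar x_1=x_\star$, and either all $\alpha_k$ vanish or
the nodes start at equilibrium. In the other two cases that we exclude, the
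statement is false. If $q_1=0<p_1$, the constraint forces $\alpha_k=0$ for
all $k$, so the nodes converge to $\bar x_1$. If $W=A$, then $\mathsf e=1$,
and any $q_1>p_1/\mathsf a$ gives $\alpha_1=0$ and $q_2=0$, with the same
outcome.
\end{rem}

The threshold for the step sizes will be $1/G$, where
\[
\kappa=\tau\varsigma\ge1,\qquad C=\frac{\kappa}{1-\lambda},\qquad
L=\upsilon C(1+\eta C),\qquad G=\beta\gamma\sqrt{C^2+L^2}.
\]
Section~\ref{sub:general} studies the method without reference to the rule.
Section~\ref{sub:rule} studies the rule without reference to the method.

\subsection{Convergence for general step sizes}\label{sub:general}

We have $\|\tilde\bW^j\|\le\kappa\lambda^j$, and so
$\sum_{j\ge0}\|\tilde\bW^j\|\le C$. Unrolling a recursion
$\by_{k+1}=\tilde\bW\by_k+\bv_k$ and applying the triangle inequality
therefore gives
\begin{equation}\label{eq:filter}
|\by|_n\le C\|\by_1\|+C|\bv|_n,\qquad
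\sup_k\|\by_k\|\le C\|\by_1\|+C\sup_k\|\bv_k\| .
\end{equation}

\begin{prop}\label{prop:general}
Under Assumption~\ref{as:global}, if $0\le\alpha_k\le\bar\alpha<1/G$ and
$\sum_k\alpha_k=\infty$, then $x_k^i\to x_\star$ for all $i$.
\end{prop}

\begin{IEEEproof}
By the mean value theorem, there is $z_k$ on the segment from $\bar x_k$ to
$\bar x_{k+1}$ with
$f(\bar x_k)-f(\bar x_{k+1})=\nabla f(z_k)^\top(\bar x_k-\bar x_{k+1})$. Put
$\err_k=\bg_k-\one\otimes\nabla f(z_k)$. Since
$\bar\bx_k-\bar\bx_{k+1}=\bar\bu_k$, we obtain the identity
\begin{equation}\label{eq:identity}
\bg_k^\top\bu_k=I\,[f(\bar x_k)-f(\bar x_{k+1})]+\err_k^\top\bu_k .
\end{equation}

We first bound the errors $\err_k$ by the steps $\bu_k$. By \eqref{eq:mean},
for some $\vartheta_k\in[0,1]$,
\[
\err_k=\tilde\bg_k+\bA[\mathfrak g(\bx_k)-\mathfrak g(\one\otimes z_k)],
\qquad \bx_k-\one\otimes z_k=\tilde\bx_k+\vartheta_k\bar\bu_k .
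\]
Both sums are orthogonal, so
\begin{equation}\label{eq:pyth}
\|\err_k\|^2\le\|\tilde\bg_k\|^2+\gamma^2\|\tilde\bx_k\|^2
 +\gamma^2\|\bar\bu_k\|^2 .
\end{equation}
Apply \eqref{eq:filter} to \eqref{eq:tilde}, noting that
$\bx_{k+1}-\bx_k=(\bW-\bI)\tilde\bx_k-\bu_k$. This gives
\begin{equation}\label{eq:gains}
|\tilde\bx|_n\le C|\tilde\bu|_n+O(1),\qquad
|\tilde\bg|_n\le C\upsilon\gamma(\eta|\tilde\bx|_n+|\bu|_n)+O(1)
\le\gamma L|\bu|_n+O(1).
\end{equation}
As $C\ge1$, we have $C^2|\tilde\bu|_n^2+|\bar\bu|_n^2\le C^2|\bu|_n^2$.
Hence \eqref{eq:pyth}, \eqref{eq:gains} and the triangle inequality in
$\mathbb R^3$ yield
\begin{equation}\label{eq:error}
|\err|_n\le\gamma\sqrt{L^2+C^2}\,|\bu|_n+O(1)=\beta^{-1}G|\bu|_n+O(1).
\end{equation}

Next let $E_n=\sum_{k\le n}\bg_k^\top\bu_k
=\sum_{k\le n}\alpha_k\bg_k^\top\bB_k^{-1}\bg_k$, a sum of nonnegative
terms. From $\bB_k\succeq\beta^{-1}\bI$ we get
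$|\bu|_n^2\le\bar\alpha\beta E_n$. Summing \eqref{eq:identity} and using
\eqref{eq:error}, we find
\[
E_n\le I\,[f(\bar x_1)-f(x_\star)]+|\err|_n|\bu|_n
\le\bar\alpha G\,E_n+O(1)\bigl(1+\sqrt{E_n}\bigr).
\]
Since $\bar\alpha G<1$, $E_n$ is bounded. Thus $\bu_k$, $\tilde\bx_k$ and
$\err_k$ are square summable, and $f(\bar x_k)$ converges by
\eqref{eq:identity}.

It remains to identify the limit. The map $\mathfrak h$ is bounded, so
$\bar\bh_k$ is bounded by \eqref{eq:mean} and $\tilde\bh_k$ by
\eqref{eq:filter}. Hence $M=\sup_k\|\bB_k\|$ is finite, and
$\sum_k\alpha_k\|\bg_k\|^2\le M\sup_nE_n<\infty$. Because
$\sum_k\alpha_k=\infty$, we have $\bg_k\to0$ along a subsequence. Along it
$\nabla f(z_k)\to0$, so $z_k\to x_\star$ by strong convexity. Also
$\|\bar x_k-z_k\|\le\|\bu_k\|\to0$. The limit of $f(\bar x_k)$ is therefore
$f(x_\star)$. Strong convexity now gives $\bar x_k\to x_\star$ along the
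whole sequence, and $\tilde\bx_k\to0$ completes the proof.
\end{IEEEproof}

\subsection{The step sizes generated by the rule}\label{sub:rule}

We now work under the hypotheses of Theorem~\ref{thm:global}. Since
$W\ne A$, we have $\lambda>0$. So $\Phi$ is invertible, $P\succ\bI$ and
$0<\mathsf e<1$.

\begin{lem}\label{lem:small}
There is $\bar\alpha<1/G\le1$ such that $\alpha_k\le\bar\alpha$ and
$p_k,q_k>0$ for all $k$.
\end{lem}

\begin{IEEEproof}
Put
\[
t=\mu^\top\psi=\beta\gamma\kappa(1+\upsilon),\qquad
\ell=\lambda+\alpha t,\qquad
S(\alpha)=2\alpha\ell(\ell+\alpha t)(t^2+\ell^2\mathsf h^2).
\]
The polynomial $S$ is increasing for $\alpha\ge0$, and $S(0)=0$. We show
that $S(\alpha_k)\le1$ whenever $p_k,q_k>0$, and that $S(1/G)>1$. The lemma
then follows by induction with $\bar\alpha=S^{-1}(1)$, because
$p_{k+1}\ge(1-\alpha_k)p_k$ and $q_{k+1}^2\ge(1-\mathsf e)q_k^2$.

\emph{Proof that $S(\alpha_k)\le1$.} Drop the index $k$, assume $\alpha>0$,
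and let $r=p/q$. We have
$F_1^2-p^2\ge2p(F_1-p)\ge-2\alpha p(p-\mathsf aq)$. Comparison with the
feasible step size $0$ gives
\[
0\ge\|F(\chi,\alpha)\|^2-\|F(\chi,0)\|^2
\ge-2\alpha p(p-\mathsf aq)+\alpha\mathsf g(\alpha)pq,
\]
that is, $r\ge\mathsf a+\mathsf g(\alpha)/2$. The entries of $P$ and $\psi$
are nonnegative and $(\Phi+\alpha\Psi)\psi\ge\ell\psi$, so
$w_\alpha^\top\psi\ge\ell\mathsf h$. The Cauchy--Schwarz inequality
$(y^\top P^{-1}y)\,\mathsf h\ge(y^\top\psi)^2$, for $y=\mu$ and
$y=w_\alpha$, then gives $\mathsf a\mathsf h\ge t^2$ and
$\mathsf g(\alpha)\ge2\ell^2\mathsf h$. Hence
$\mathsf hr\ge t^2+\ell^2\mathsf h^2\ge2t\ell\mathsf h$, and the constraint
$F_2\le q$ yields
\[
1>\mathsf e\ge\alpha\mathsf g(\alpha)r+\alpha^2\mathsf hr^2
\ge\alpha\,\mathsf hr\,(2\ell^2+\alpha r)\ge S(\alpha).
\]

\emph{Proof that $S(1/G)>1$.} We have $\eta\ge|1-\lambda_2|\ge1-\lambda$
and $\eta\le\|\bI-A\|+\upsilon\le1+\upsilon$. So $\eta C\ge1$ and
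$C+L\le C(1+\upsilon)(1+\upsilon C)\le C^2(1+\upsilon)^2$. Together with
$\upsilon\ge\lambda$ and $\beta\gamma,\kappa\ge1$, this gives
\begin{equation}\label{eq:elementary}
L\ge2\lambda C,\qquad
t\ge(1-\lambda^2)\beta\gamma C\ge1+\lambda,\qquad
\frac1{1-\lambda}\le G\le\frac{t^2}{(1-\lambda)^2}.
\end{equation}
Now $\mathsf h=\sum_{j\ge0}\|\Phi^j\psi\|^2$, and, as $\tau\ge\kappa$, the
second entry of $\Phi^j\psi$ is at least
$\beta\gamma\kappa\upsilon(\lambda^j+j\kappa\eta\lambda^{j-1})$. Let
$X=\kappa\eta/(1-\lambda^2)$, so that $(1+\lambda X)+X=1+\eta C$. Summing
the squares gives
\[
\mathsf h\ge(\beta\gamma\kappa\upsilon)^2\,
\frac{(1+\lambda X)^2+X^2}{1-\lambda^2}
\ge\frac{[\beta\gamma\kappa\upsilon(1+\eta C)]^2}{2(1-\lambda^2)}
=\frac{(1-\lambda^2)(\beta\gamma L)^2}{2(1+\lambda)^2}.
\]
By \eqref{eq:elementary}, $C^2+L^2\le(1-\lambda^2)C^2+\frac54L^2$, and
therefore
\begin{equation}\label{eq:G}
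(1-\lambda^2)G^2\le t^2+\tfrac52(1+\lambda)^2\mathsf h .
\end{equation}
Take $\alpha=1/G$. Then $G^2S(1/G)=Q\,(t^2+\ell^2\mathsf h^2)$, where
$Q=2\lambda^2G+6\lambda t+4t^2/G$. From \eqref{eq:elementary},
\begin{align*}
(1-\lambda^2)Q
&\ge2\lambda^2(1+\lambda)+(1-\lambda^2)(4-2\lambda+10\lambda^2)
=4-2\lambda(1-\lambda)(1-3\lambda-5\lambda^2)\ge\tfrac72,\\
t\ell&\ge\lambda(1+\lambda)+(1-\lambda)^2
=\tfrac7{16}(1+\lambda)^2+\tfrac1{16}(3-5\lambda)^2 .
\end{align*}
The arithmetic--geometric mean inequality and
$\frac7{16}\sqrt{35}>\frac52$ now give
\[
(1-\lambda^2)G^2S(1/G)\ge\tfrac72(t^2+\ell^2\mathsf h^2)
\ge t^2+\sqrt{35}\,t\ell\mathsf h>t^2+\tfrac52(1+\lambda)^2\mathsf h .
\]
Comparing with \eqref{eq:G}, we conclude that $S(1/G)>1$.
\end{IEEEproof}

\begin{lem}\label{lem:sum}
The step sizes satisfy $\sum_k\alpha_k=\infty$.
\end{lem}

\begin{IEEEproof}
Suppose that the sum is finite, so that $\alpha_k\to0$. The sequences $p_k$
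and $q_k$ are positive and nonincreasing. Since
$p_{k+1}\ge(1-\alpha_k)p_k$ and $\alpha_k<1$, we have $p_k\to p_\infty>0$.
Since $q_{k+1}^2-(1-\mathsf e)q_k^2\to0$, we have $q_k\to0$. Write
\[
\|F(\chi,\alpha)\|^2=\bigl[F_1^2+\alpha^2\mathsf hp^2\bigr]
+q\bigl[(1-\mathsf e+\alpha\mathsf f(\alpha))q+\alpha\mathsf g(\alpha)p\bigr].
\]
Both $F_1$ and the first bracket are polynomials in $(p,q,\alpha)$. At
$(p_\infty,0,0)$ their derivatives in $\alpha$ are $-p_\infty$ and
$-2p_\infty^2$. The last term is Lipschitz in $\alpha\in[0,1]$, with a
constant that tends to zero with $q$. So there is $\rho\in(0,1)$ such that,
for all large $k$, both $F_1(\chi_k,\cdot)$ and $\|F(\chi_k,\cdot)\|$ are
strictly decreasing on $[0,\rho]$, and $\alpha_k<\rho$.

If $q_{k+1}<q_k$ for such a $k$, a step size slightly larger than $\alpha_k$
would be feasible in \eqref{eq:rule} and strictly better. Hence $q_k$ is
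eventually constant, which contradicts $0<q_k\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
Lemmas~\ref{lem:small} and~\ref{lem:sum} verify the hypotheses of
Proposition~\ref{prop:general}.
\end{IEEEproof}

\begin{rem}
The argument in \cite{MXFH} sets out to show that $\chi_k$ dominates the
gradient norm and the disagreement. It then infers $\chi_k\to0$ from strict
decrease, which by itself does not exclude a positive limit. Neither claim
is used above. Lemma~\ref{lem:sum} is what rules out stalling.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We derived the global convergence of the distributed Newton method of
\cite{MXFH} from one summed identity and two scalar facts about its step
size rule. The Hessian estimates entered only through the bounds
$\beta^{-1}\bI\preceq\bB_k\preceq M\bI$, and the threshold does not depend
on $M$. This removes the error analysis of the Newton step, the matrix
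perturbation theorem and the comparison argument. It also shows that the
Hessians need not be Lipschitz and that the rule may be started at any
positive point.

\appendices
\section{Other choices of the constants}

The constants of Notation~\ref{not:rule} are meant in \cite{MXFH} to ensure,
among other things, that
\begin{equation}\label{eq:intended}
\|(\Phi+\alpha\Psi)y\|_P^2\le(1-\mathsf e+\alpha\mathsf f(\alpha))\|y\|_P^2
\qquad\text{for all }y\in\mathbb R^3,
\end{equation}
where $\|y\|_P^2=y^\top Py$. Expanding the left side gives this with
$\mathsf e=\|P\|^{-1}$ and
$\mathsf f(\alpha)=\|P^{-1/2}\Psi^\top P(2\Phi+\alpha\Psi)P^{-1/2}\|$, which
differ from the printed values. The theorem also holds for constants
corrected in this way, and then for every invertible $T$ with $0<\lambda<1$.

To see this, restore the factors $\varsigma$ omitted in
\cite[Lemma~4]{MXFH}: replace $\tau$ by $\kappa$ in $\Phi$, recompute $P$,
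and take $\Psi=\psi\mu^\top$. Allow any nonnegative coefficients in $F$ such
that $0<\mathsf e<1$, the functions $\mathsf f$ and $\mathsf g$ are
Lipschitz on $[0,1]$, and \eqref{eq:intended} holds. The vector
$y=(\bI-\Phi)^{-1}\psi\ge0$ satisfies
\[
\mu^\top y=\beta\gamma(C+L)>G,\qquad
(\Phi+\alpha\Psi)y=y+(\alpha\mu^\top y-1)\psi .
\]
If $q_k>0$, feasibility gives $\alpha_k\mathsf f(\alpha_k)\le\mathsf e$, and
so $\|(\Phi+\alpha_k\Psi)y\|_P\le\|y\|_P$. Since $\psi^\top Py\ge0$ and
$\psi\ne0$, this forces $\alpha_k\mu^\top y\le1$. The conclusion of
Lemma~\ref{lem:small} follows by the same induction, with
$\bar\alpha=1/(\mu^\top y)$. The proofs of Lemma~\ref{lem:sum} and
Proposition~\ref{prop:general} are unchanged.

\end{document}
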